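# The cost of conditioning on an ε-cutset in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A loop-cutset of $c$ nodes is ε-supported if each node has a known value that is wrong with probability at most ε, and the errors are no worse than independent. We study the cost of approximate inference under such support, with the error averaged over evidence drawn from the network.

For bounded degrees and domains, and otherwise arbitrary topology and tables, we give a deterministic polynomial-space algorithm with error δ and running time $2^{O(\epsilon c)}\mathrm{poly}(n,1/\delta)$. Listing the likely cutset assignments needs exponent $\epsilon c\log(1/\epsilon)$. When the support comes from noisy sensors, all other evidence may be arbitrary. In that setting our exponent is optimal under the randomized Exponential Time Hypothesis.

If the cutset consists of binary roots with extreme priors, and their children have tables bounded away from zero, the exponent for sampling drops to $\epsilon^2c$. This is optimal if exponentially hard local one-way functions exist. If, in addition, no loop is broken by just one cutset node, then suitably scheduled iterative belief propagation converges with probability $1-O(\epsilon^2c)$ and has expected error $O(\epsilon^2c)$.

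## 1 Introduction

This paper asks how much easier inference becomes when a loop-cutset is almost observed. If its $c$ nodes are observed, Pearl's belief propagation is exact. If they are hidden, loop-cutset conditioning repeats the propagation for exponentially many assignments [17].

Bidyuk and Dechter [3] proposed that strong support for one value of each cutset node should act almost like an observation. They derived the error of iterative belief propagation (IBP) on a single loop without evidence and tested larger networks experimentally. They left open how strong the support must be. We study that question for algorithms in general, and then for IBP.

There is a natural benchmark. If each cutset node were observed exactly with probability $1-\epsilon$ and hidden otherwise, conditioning would cost $2^{O(\epsilon c)}$. Support is weaker, because it does not say which nodes are wrong. Existing methods visit the likely assignments one at a time [4, 10, 18], and $k=\epsilon c$ errors can be placed in about $(c/k)^k$ ways. Our main result is that, for bounded degrees and domains, not knowing the locations costs only a constant factor in the exponent.

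With error averaged over the random evidence, we prove the following.

1. For bounded degrees and domains, inference takes time $2^{O(\epsilon c)}\mathrm{poly}(n,1/\delta)$. The polytrees left by the cutset may have any size, and the tables may contain zeros. Given a suitable decomposition, only the errors within one bag enter the exponent (section 3).
2. With sensor support and arbitrary other evidence, binary networks with at most three parents per node have optimal exponent $\Theta(\epsilon c\min\{d,\log(1/\epsilon)\})$. Here the cutset degree bound $d$ is at least an absolute constant. For fixed $d$, the threshold for polynomial time is $\epsilon=\Theta(\log c/c)$. The lower bounds assume the randomized Exponential Time Hypothesis (section 4).
3. Suppose that degrees are bounded, the cutset consists of binary roots with extreme priors, and their children have tables bounded away from zero. Then the exponent for sampling is $O(\epsilon^2c)$, which is optimal under a cryptographic hypothesis. If no loop is broken by just one cutset node, suitably scheduled IBP is accurate for $\epsilon=o(c^{-1/2})$ (section 5).

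The idea behind the first result is to cut the polytrees until each fragment meets at most one wrong node. Since errors fall at random places, $O(\epsilon c)$ cuts suffice. The cuts come from one fixed hierarchy, so there are only $2^{O(\epsilon c)}$ ways to make them.

## 2 Background

DEFINITION **2.1 (belief networks)** A *belief network* is a directed acyclic graph with a conditional probability table (CPT) at each node. Entries are rational and may be zero. Domains have at most $q\ge2$ values, $E$ is the set of observed nodes, and $n$ is the length of the input. A *loop* is a cycle of the underlying undirected graph. A node *breaks* a loop if an edge of the loop leaves it. A *loop-cutset* contains such a node for every loop.

DEFINITION **2.2 (split network)** Let $C=\{X_1,\dots,X_c\}$ be unobserved nodes. Delete the edges leaving $E$. On each edge $X_i\to Y$, replace $X_i$ by a new root, called a *duplicate* of $X_i$. The result is the *split network*. The *ports* of $X_i$ are its duplicates and $X_i$ itself, which keeps its parents. Let $d_i$ be their number and let $d\ge\max_i d_i$.

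We assume that a tree decomposition of width $w$ is given for the moral graph of the split network, and put $Q=q^{w+1}$. If $C\cup E$ is a loop-cutset, the split network is a union of polytrees. Its families then give a decomposition with $w$ at most the largest number of parents.

DEFINITION **2.3 (error)** Fix values $e_0$ of positive probability on a set $E_0\subseteq E$. Draw the remaining nodes from $P(\cdot|e_0)$, and let $e$ be the resulting value of $E$. The evidence is *model-drawn* if $E_0=\emptyset$. An algorithm *computes marginals with error δ* if

$$\mathbb E\max_{X,x}|BEL(X=x)-P(X=x|e)|\le\delta .$$

It *samples with error δ* if the expected total variation distance between its output distribution and $P(\cdot|e)$ is at most δ.

DEFINITION **2.4 (ε-support)** Each $X_i$ comes with a *supported value* $g_i$, which may depend on $e$. The *wrong set* is $S=\{i:X_i\ne g_i\}$. The set $C$ is *supported* with parameters $\epsilon_i\in(0,1]$ if $S$ can be coupled to lie inside a random set that contains each $i$ independently with probability $\epsilon_i$. It is *ε-supported* if all $\epsilon_i\le\epsilon$.

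Priors and observed children, the two sources of support in [3], fit this definition as follows. A node has *prior support* if every row of its CPT gives probability at least $1-\epsilon_i$ to one fixed value $g_i$. A *sensor* for $X_i$ is an observed leaf whose only parent is $X_i$, and which copies each value of $X_i$ with probability at least $1-\epsilon_i$. Its reading is $g_i$.

LEMMA **2.1** *The set $C$ is supported in each of these cases:*

*(a) the evidence is model-drawn, and each $X_i$ has prior support or a sensor;*

*(b) each $X_i$ has a sensor, and $E_0$ contains none of these sensors.*

*Proof.* Sample the network in topological order, using an independent uniform number at each node. We can arrange that $i\in S$ only if the number at $X_i$, or at its sensor, is below $\epsilon_i$. In case (b), the numbers at the sensors are independent of the event $E_0=e_0$. □

## 3 The ε-cutset conditioning algorithm

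### 3.1 Pieces

Take the tree decomposition of the split network. For each port, attach a leaf whose bag is that port alone. Repeat bags so that the resulting tree $T$ has degree at most three. Instantiate the evidence and assign each CPT to an original bag containing its family. Duplicates have no CPT.

Given an assignment $x_C$, place at each port leaf of $X_i$ the indicator that the port equals $x_i$. Summing the product of all these functions gives $P(x_C,e)$.

Now cut some edges of $T$ and fix the values $z$ of their separators, with at most $Q$ choices per edge. The sum factorizes over the resulting subtrees. Call each factor the *value* of its subtree; it is zero if the adjacent separator values conflict. A value is computed by propagation in time $\mathrm{poly}(n,Q)$, and depends on $x_C$ only through the port leaves in the subtree.

Give each port leaf of $X_i$ *mass* $\epsilon_i$, and all other vertices mass zero. The total mass is $s=\sum_i d_i\epsilon_i$.

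LEMMA **3.1 (Balanced cut)** *A subtree with at least two ports has an edge whose removal leaves two parts, each of which is a single port leaf or has at most two thirds of the mass.* □

Apply the lemma recursively, starting from $T$. The subtrees that arise are *pieces*. They form a binary hierarchy that does not depend on the evidence values. A piece is *crowded* if it contains ports of two different nodes of $S$.

LEMMA **3.2 (Few crowded pieces)** *If $C$ is supported and $u>0$, then with probability at least $1-2e^{-u}$ there are at most $17s+12du$ crowded pieces. The same holds for several disjoint trees of total mass $s$.* □

### 3.2 Summing over wrong sets

A *refinement* is a set $\rho$ of pieces, each with at least two ports, that is closed under taking parents in the hierarchy. Making the cuts of these pieces divides $T$ into $|\rho|+1$ *cells*. Two cells are *twins* if they are the two parts of one piece. Let $H_i$ be the set of cells containing a port of $X_i$.

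The crowded pieces always form a refinement. The next lemma lets us count each wrong set exactly once.

LEMMA **3.3** *A refinement $\rho$ is the set of crowded pieces of $S$ if and only if:*

1. *the sets $H_i$, $i\in S$, are pairwise disjoint;*
2. *none of them contains a pair of twins;*
3. *their union contains every cell that has a twin.* □

Fix $\rho$ and the separator values $z$ on its cuts. Let $a_L$ be the value of cell $L$ when all ports take their supported values. Let $a_L(i,x)$ be its value when the ports of $X_i$ take the value $x$ instead. Put

$$t_i=\sum_{x\ne g_i}\ \prod_{L\in H_i}a_L(i,x),$$

except that $t_i=0$ if $H_i$ contains twins. For a budget $M$, the algorithm evaluates

$$\hat Z=\sum_{|\rho|\le M}\ \sum_z\ \sum_O\ \Phi(O)\prod_{L\notin O}a_L, \tag{1}$$

where $O$ ranges over the sets of cells that contain all twins, and

$$\Phi(O)=\sum_{U\subseteq O}(-1)^{|O\setminus U|}\ [y^{|O|}]\prod_{i:\,H_i\subseteq U}\big(1+t_i\,y^{|H_i|}\big). \tag{2}$$

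Here $[y^j]$ extracts the coefficient of $y^j$. To obtain $BEL(X=x)$, multiply the CPT of $X$ by the indicator of $x$, evaluate (1) again, and divide by $\hat Z$.

THEOREM **3.1 (ε-cutset conditioning)** *Let $C$ be supported, let $0<\delta<1$, and put $M=\lceil17s+12d\ln(2/\delta)\rceil$. The algorithm runs in time $(12Q)^M\mathrm{poly}(n,Q)$ and space $\mathrm{poly}(n,Q)$. It computes marginals with error δ. Moreover $\hat Z\le P(e)$ and $\mathbb E[1-\hat Z/P(e)]\le\delta$. A randomized version samples with error δ within the same bounds.*

*In particular, if $C\cup E$ is a loop-cutset, $C$ is ε-supported, and $q$, $d$ and the number of parents are bounded, the time is $2^{O(\epsilon c)}\mathrm{poly}(n,1/\delta)$.* □

Noisy-or and parity nodes may have any number of parents. Replacing them by chains of two-parent nodes changes neither the number of ports nor the loop-cutset property.

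### 3.3 Networks with many wrong nodes

Group the connected components of the split network into *regions* in any way. Join two regions if they contain ports of the same node. The *weight* of a region is one plus its mass.

THEOREM **3.2 (Regions)** *Let $C$ be supported. Suppose the input includes a tree decomposition of the graph of regions in which each bag has total weight at most $B$. Then marginals can be computed, and the posterior sampled, with error δ in time $Q^{O(B+d\log(n/\delta))}$.* □

For example, consider a dynamic network with bounded $Q$ and $d$. Suppose each slice has $b$ nodes of an ε-supported set $C$, and all edges between slices lead from $C$ to the next slice. Taking slices as regions gives time $2^{O(\epsilon b)}\mathrm{poly}(n,1/\delta)$ for any number of slices.

The results of this section are proved in appendix 1.

## 4 Lower bounds

The Exponential Time Hypothesis (ETH) says that, for some $\alpha>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\alpha m})$. *Randomized ETH* says the same for randomized algorithms. For model-drawn evidence we use an average-case hypothesis, for which Goldreich's function [9] is the standard candidate.

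**Hypothesis L.** *There are constants $\alpha>0$ and $t$, and polynomial-time constructible functions $f_m$ on $m$ bits, with these properties. Each output depends on between one and $t$ inputs. Each input affects at most $t$ outputs. No randomized algorithm running in time $2^{\alpha m}$ finds a preimage of $f_m(z)$, for uniform $z$, with probability at least $2^{-\alpha m}$ for all large $m$.*

THEOREM **4.1 (Optimality)** *Consider binary networks with at most three parents per node, in which $C$ is a loop-cutset, each $X_i$ has a sensor with error probability ε, and all other evidence is fixed. Under randomized ETH there are constants $\gamma>0$ and $d_0$ such that:*

*(a) For each fixed $d\ge d_0$ and rational $\epsilon\in(0,1/2]$, no algorithm computes marginals with error $1/4$ in time $2^{\gamma\epsilon c\min\{d,\log_2(1/\epsilon)\}}\mathrm{poly}(n)$.*

*(b) If $h(c)/\log c\to\infty$, no polynomial-time algorithm does so on all such networks with $d=d_0$ and $\epsilon c\le h(c)$.*

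*Under Hypothesis L, both statements hold for sampling with model-drawn evidence, with a constant in place of three.* □

For $\epsilon c\ge1$, part (a) is tight. Theorem 3.1 gives exponent $O(d\epsilon c)$. Listing all wrong sets of size at most $4\epsilon c$ gives error $1/4$ with exponent $O(\epsilon c\log(1/\epsilon))$. Part (b) applies in particular to IBP with polynomially many iterations.

The errors must fall at random. Knowing only that they are few is not enough.

THEOREM **4.2 (Adversarial readings)** *Consider networks with $q\le4$, $d\le5$ and at most two parents per node, whose loop-cutset has sensors with $\epsilon=k/c$. Allow arbitrary readings, but promise that every assignment consistent with $e$ has exactly $k$ wrong nodes. Under ETH, no deterministic algorithm decides whether $P(e)>0$ in time $F(k)\,n^{o(k/\log k)}$, for any function $F$.* □

Both theorems are proved in appendix 2.

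## 5 Positive tables and IBP

In the networks used for theorem 4.1, a single wrong node can change a child with certainty. When this is excluded and the evidence is model-drawn, the effects of different wrong nodes largely cancel.

DEFINITION **5.1 (positive ε-cutset)** The set $C$ is a *positive ε-cutset* if:

- $C\cup E$ is a loop-cutset;
- each $X_i$ is a binary root with $P(X_i=1)=\epsilon_i\le\epsilon$;
- each child of $C$ has at most $d$ parents in $C$, and all its CPT entries are at least $\eta>0$.

All other CPTs are arbitrary. Constants in the upper bounds below depend only on $d$ and $\eta$.

THEOREM **5.1** *For a positive ε-cutset and model-drawn evidence, the posterior can be sampled with error δ in time $2^{O(\epsilon^2c)}\mathrm{poly}(n,1/\delta)$.*

*Under Hypothesis L there is $\gamma>0$ such that, for each fixed rational $\epsilon\in(0,1/2]$, sampling with error $1/4$ is impossible in time $2^{\gamma\epsilon^2c}\mathrm{poly}(n)$. This holds already for $d=3$ and $\eta=1/4$.* □

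For IBP we use the following activation schedule. The π messages leaving $C$ start at the priors. Each round first propagates to completion inside every polytree of the split network, using these messages as the priors of the duplicates. It then recomputes all of them from the returned λ messages.

THEOREM **5.2 (IBP on a positive ε-cutset)** *Let $C$ be a positive ε-cutset and let the evidence be model-drawn. Suppose the duplicates of each $X_i$ lie in different polytrees. Then IBP with this schedule converges with probability $1-O(\epsilon^2c)$. Its limit computes marginals with error $O(\epsilon^2c)$, where failure to converge counts as error one.* □

The added assumption says that no loop has some $X_i$ as the only node of $C\cup E$ that breaks it. The theorem allows $o(\sqrt c)$ wrong nodes and needs no decay of correlations inside the polytrees. Both theorems are proved in appendix 3.

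## 6 Related work and conclusions

The ε-cutset and the question of its threshold are due to Bidyuk and Dechter [3]. The closest algorithms are bounded conditioning [10], Poole's search for networks with extreme probabilities [18], and the active-tuples scheme [4]. These treat selected assignments individually and bound the rest. Equation (1) instead sums exactly over far more assignments than it has terms. Treewidth lower bounds such as [7] concern worst-case potentials and do not assume support.

Convergence conditions for IBP such as [11, 16] add up absolute influences. In the setting of theorem 5.2, that sum can be of order $\epsilon c$. Our proof uses cancellation under model-drawn evidence. The view of IBP as repeated exact inference in a network with deleted edges is from [8].

Several tools are borrowed:

- Separating random keys with a linear number of splits is the classical analysis of tries [13]. Lemma 3.2 is a version for groups of fully correlated keys.
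- Cutting a bounded-memory computation into segments and fixing the boundary states appears in lower bounds for branching programs and turbo-like codes [1, 2].
- Equation (2) is set partitioning by inclusion-exclusion [5].
- The upper bound in theorem 5.1 is a standard second-moment argument for rejection sampling. Its lower bound uses a repetition-code device in the spirit of [15].

For bounded degrees and domains, an ε-supported loop-cutset costs as much as conditioning on $O(\epsilon c)$ hidden nodes. Our guarantees are averages over evidence and do not certify a particular observation. The constants are not optimized, and we report no experiments. We prove convergence of IBP only under the assumptions of theorem 5.2.

## References

[1] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. Syst. Sci.*, 37, 1988.

[2] L. Bazzi, M. Mahdian, and D. Spielman. The minimum distance of turbo-like codes. *IEEE Trans. Inf. Theory*, 55, 2009.

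[3] B. Bidyuk and R. Dechter. Epsilon-cutset effect in Bayesian networks of arbitrary topology. University of California, Irvine.

[4] B. Bidyuk, R. Dechter, and E. Rollon. Active tuples-based scheme for bounding posterior beliefs. *J. Artif. Intell. Res.*, 39, 2010.

[5] A. Björklund, T. Husfeldt, and M. Koivisto. Set partitioning via inclusion-exclusion. *SIAM J. Comput.*, 39, 2009.

[6] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *J. Comput. Syst. Sci.*, 74, 2008.

[7] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

[8] A. Choi and A. Darwiche. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In *AAAI*, 2006.

[9] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

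[10] E. Horvitz, H. J. Suermondt, and G. Cooper. Bounded conditioning: flexible inference for decisions under scarce resources. In *UAI*, 1989.

[11] A. Ihler, J. Fisher, and A. Willsky. Loopy belief propagation: convergence and effects of message errors. *J. Mach. Learn. Res.*, 6, 2005.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[13] D. Knuth. *The Art of Computer Programming*, volume 3, section 6.3. Addison-Wesley, 1973.

[14] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[15] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 39, 1993.

[16] J. Mooij and H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory*, 53, 2007.

[17] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

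[18] D. Poole. Average-case analysis of a search algorithm for estimating prior and posterior probabilities in Bayesian networks with extreme probabilities. In *IJCAI*, 1993.

## 7 Appendix 1

*Proof.* [lemma 3.1]

Let the subtree have mass $m$. Direct an edge towards a side of mass greater than $2m/3$, if there is one. Any edge left undirected satisfies the lemma.

If all edges are directed, some vertex has only incoming edges. Its at most three branches each have mass below $m/3$, so the vertex itself has positive mass. It is therefore a port leaf, and we cut its edge. □

*Proof.* [lemma 3.2]

The number of crowded pieces increases with $S$. We may thus assume that $S$ contains each $i$ independently with probability $\epsilon_i$. Call a piece with at least two ports *heavy* if its mass exceeds one, and *light* otherwise.

A heavy piece of mass $m$ contains at most $3m-2$ heavy pieces, including itself. This follows by induction:

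- With no heavy child, the count is $1\le3m-2$.
- With two heavy children, it is at most $1+3m-4$.
- With one heavy child, that child has mass at most $2m/3$, so the count is at most $2m-1\le3m-2$.

Hence there are at most $3s$ heavy pieces.

The *depth* of a light piece is the number of light pieces properly containing it. At depth $j$ the mass is at most $(2/3)^j$. For a port $p$ of $X_i$, let $Z_p$ count the light pieces that contain both $p$ and a port of some $X_{i'}$ with $i'\in S$ and $i'<i$. These pieces have depths $0,\dots,Z_p-1$.

Let $Z_i$ be the sum of $Z_p$ over the ports of $X_i$. The number of crowded light pieces is at most $Z=\sum_{i\in S}Z_i$. Let $N$ be the number of ports in the trees that belong to nodes of $S$.

Put $\theta=5/4$. By convexity, padding with zeros to $d$ terms,

$$\theta^{Z_i/d}-1\le\frac1d\sum_p(\theta^{Z_p}-1)=\frac1{4d}\sum_p\sum_{j<Z_p}\theta^j .$$

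Multiply by $\epsilon_i$, sum over $i$, and group the terms by piece. A light piece of depth $j$ contributes at most $(2/3)^j\theta^j/(4d)$, and only if it contains a port of $S$. There are at most $N$ such pieces at each depth. Therefore

$$\sum_i\epsilon_i(\theta^{Z_i/d}-1)\le\frac N{4d}\sum_{j\ge0}(5/6)^j=\frac{3N}{2d}. \tag{3}$$

The variable $Z_i$ is determined by $S\cap\{1,\dots,i-1\}$. Given that set, the factor

$$\theta^{\mathbf 1[i\in S]Z_i/d}\exp\big(-\epsilon_i(\theta^{Z_i/d}-1)\big)$$

has mean at most one. Multiplying these factors and using (3) gives

$$\mathbb E\exp\big((Z\ln\theta-3N/2)/d\big)\le1 .$$

Also $\mathbb Ee^{N/d}\le e^{2s/d}$, because $e^x-1\le2x$ on $[0,1]$. By Markov's inequality, with probability at least $1-2e^{-u}$,

$$N\le2s+du\quad\text{and}\quad Z\ln\theta\le3N/2+du .$$

Then $Z\le(3s+2.5du)/\ln(5/4)\le14s+12du$. Adding the heavy pieces proves the lemma. □

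*Proof.* [lemma 3.3]

Suppose $\rho$ is the set of crowded pieces. No cell is crowded, which is condition 1. The parent of two twins meets two nodes of $S$, while each twin meets at most one. So each twin meets exactly one, and the two nodes differ. This gives conditions 2 and 3.

Conversely, condition 1 says that no cell is crowded, so every crowded piece belongs to $\rho$. Every member of $\rho$ contains a minimal member, whose two parts are twins. Conditions 2 and 3 make that minimal member crowded. Hence every member of $\rho$ is crowded. □

*Proof.* [theorem 3.1]

Expand the product in (2) as a sum over sets $S$. The alternating sum keeps exactly those with $\bigcup_{i\in S}H_i=O$. Extracting the coefficient imposes $\sum_{i\in S}|H_i|=|O|$. Thus $\Phi(O)$ is the sum of $\prod_{i\in S}t_i$ over the sets $S$ for which the $H_i$ partition $O$.

Suppose $S$ satisfies the conditions of lemma 3.3 for $\rho$, and let $O=\bigcup_{i\in S}H_i$. Each cell depends on at most one wrong value. Summing over those values gives

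$$P(e,\text{ the wrong set is }S)=\sum_z\ \prod_{L\notin O}a_L\prod_{i\in S}t_i .$$

Let $\mathcal F$ be the family of sets with at most $M$ crowded pieces. By lemma 3.3, each member of $\mathcal F$ is counted under exactly one refinement. So $\hat Z=P(e,S\in\mathcal F)$, and the computed beliefs are the marginals of $P(\cdot\,|e,S\in\mathcal F)$.

Put $\ell(e)=P(S\notin\mathcal F|e)$. Then $\hat Z=(1-\ell(e))P(e)$, and the restricted posterior is at total variation distance $\ell(e)$ from the true one. If $\hat Z=0$, then $\ell(e)=1$ and any answer will do. Lemma 3.2 with $u=\ln(2/\delta)$ gives $\mathbb E\ell\le\delta$. To sample, draw the nodes one at a time, inserting indicators of the values already drawn.

A preorder traversal encodes a refinement by a prefix-free word of $2|\rho|+1$ bits. So there are at most $2^{2M+1}$ refinements. Each has at most $Q^M$ values of $z$ and $3^{M+1}$ pairs $U\subseteq O$. Each term is computed exactly in time $\mathrm{poly}(n,Q)$, and the terms can be generated one at a time. □

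*Proof.* [theorem 3.2]

Build a tree and a hierarchy for each region. Put $M=\lceil17B+12d\ln(2n/\delta)\rceil$. Let $\mathcal F$ consist of the sets $S$ for which the regions of each bag have at most $M$ crowded pieces in total. Lemma 3.2 and a union bound over the bags give $\Pr(S\notin\mathcal F)\le\delta$. As before, it suffices to compute $P(e,S\in\mathcal F)$, with or without inserted indicators.

Refine the decomposition in the usual way into introduce, forget and join steps, adding only subsets of existing bags. The regions containing ports of $X_i$ form a clique, so we can process $X_i$ at one bag containing all of them.

A state specifies, for each region in the bag, a refinement, its separator values, and the set of cells covered so far. States with more than $M$ cuts in total are discarded. The steps are:

- **Introduce a region.** Choose its refinement and separator values, with no cell covered.
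- **Process $X_i$.** Either do nothing or, if no cell of $H_i$ is covered, cover $H_i$ and multiply by $t_i$.
- **Join.** Combine states with equal refinements and separator values and disjoint covered sets. Multiply their weights and unite those sets.
- **Forget a region.** Require all its twins to be covered, multiply by $a_L$ for each uncovered cell, and sum out its state.

By lemma 3.3 in each region, this counts each $S\in\mathcal F$ once with its correct weight. A bag has at most $B$ regions, and hence at most $2^{2M+B}Q^M2^{M+B}$ states. A join is at most quadratic in this number. □

## 8 Appendix 2

*Proof.* [theorem 4.1]

Randomized ETH gives constants $\alpha>0$ and $t$ for which no $O(2^{\alpha m})$-time randomized algorithm solves uniquely satisfiable 3-CNFs on $m$ variables, each occurring in at most $t$ clauses. This follows from three facts:

- If Unique 3-SAT is solvable in time $O(2^{am})$ for every $a>0$, then so is 3-SAT [6].
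- For every $a>0$, a 3-CNF can be written, in time $2^{am}\mathrm{poly}(m)$, as a disjunction of at most $2^{am}$ 3-CNFs with $O_a(m)$ clauses each [12].
- Replacing a variable by a chain of equal copies bounds the occurrences and preserves the number of solutions.

Take such a formula, with solution $z^*$. Choose a constant $D\ge1$ with $4e^{-D}\le\alpha/3$, and put

$$d_0=t+2,\qquad r=\big\lfloor\min\{(d-2)/t,\ \log_2(1/\epsilon)\}\big\rfloor\ge1 .$$

Let $b$ be the least multiple of $2^r$ that is at least $D/\epsilon$. Then $b\le(D+1)/\epsilon$. Let $v_1,\dots,v_b$ list every vector of $\mathbb F_2^r$ equally often. Pad the formula with unit clauses so that $r$ divides $m$.

**The network.** Divide the variables into groups of $r$. For each group, create $b$ uniform binary roots $X_j$, and let $\sum_jX_jv_j$ represent the variables of the group. Each root has a sensor that flips it with probability ε. For each occurrence of a variable in a clause, compute that variable by a separate chain of XOR nodes. Each clause is a node observed to be true.

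The roots form a loop-cutset, and each has at most $tr+2\le d$ ports. Since $c=bm/r$ and $\min\{d,\log_2(1/\epsilon)\}\le2(t+2)r$,

$$\epsilon c\min\{d,\log_2(1/\epsilon)\}\le2(t+2)(D+1)m. \tag{4}$$

With probability at least $1/2$ over the readings and the algorithm, all computed marginals have error below $1/2$. Rounding them then gives $z^*$.

**Simulating the readings.** Given the clauses, the roots of a group are uniform on the coset determined by $z^*$. Let $N_j$ be the sensor errors. At every nontrivial character, $\sum_jN_jv_j$ has Fourier coefficient

$$\beta=(1-2\epsilon)^{b/2}\le e^{-D}.$$

So this sum is a mixture: zero with weight β, and uniform with weight $1-\beta$. The readings of a group are therefore uniform on the correct coset with weight β, and uniform on $\mathbb F_2^b$ with weight $1-\beta$. Different groups are independent.

With probability at least $3/4$, at most $4\beta m/r$ groups take the first alternative. For each such choice of groups, the density of the readings relative to uniform is at most $2^{4\beta m}$.

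Hence the algorithm, run on uniformly random readings, finds $z^*$ with probability at least $\frac14 2^{-4\beta m}$. We repeat it $O(2^{\alpha m/3})$ times and test each answer. By (4), for small enough γ each run takes time $2^{\alpha m/3}\mathrm{poly}(m)$. This contradiction proves (a).

For (b), take $d=d_0$ and $\epsilon=2^{-\lfloor am\rfloor}$, with $a>0$ a small constant. Then $\epsilon c=O(m)=O(\log c)$, which is at most $h(c)$ for large $m$. The network has size $2^{O(am)}\mathrm{poly}(m)$. A polynomial-time algorithm gives the same contradiction once $a$ is small enough.

Under Hypothesis L, replace the clauses by the outputs of $f_m$, and pad with unused bits. The represented string $z$ is uniform, so the observation $f_m(z)$ is model-drawn. A sampler with error $1/4$ returns a preimage with probability at least $3/4$. Given $z$, the readings have the mixture distribution above. Uniform readings therefore yield a preimage with probability at least $\frac12 2^{-4\beta m}$, contradicting the hypothesis. □

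*Proof.* [theorem 4.2]

In Partitioned Subgraph Isomorphism, each vertex of a pattern graph has its own class of host vertices. We must choose one host vertex from each class so that every pattern edge is realized. Under ETH there is no $F(k)n^{o(k/\log k)}$ algorithm, where $k$ is the number of pattern edges [14]. We may assume that the pattern has no isolated vertices and that the host has more than $k$ edges, each corresponding to a pattern edge.

Create a uniform binary root for each host edge, indicating whether it is selected. Its sensor reads zero. For each pattern edge, a three-state chain checks that exactly one corresponding host edge is selected.

For each pattern vertex, list the host edges meeting its class, sorted by their endpoint in that class. A chain checks that all selected edges have the same endpoint. It needs four states: nothing selected, selected at the current endpoint, selected at an earlier endpoint, and failed.

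Every chain is observed to accept. The roots form a loop-cutset, and each has five ports. Every consistent assignment selects exactly $k$ edges, and one exists exactly when the instance has a solution. □

## 9 Appendix 3

Put $\sigma=\epsilon\sqrt c$. We first bring a positive ε-cutset to a normal form.

Let $W$ be the binary symmetric channel with a small constant flip probability, so that $W^{-1}$ is close to the identity. Apply $W^{-1}$ to each cutset argument of a child's CPT. Rows still sum to one. Entries remain nonnegative if the flip probability is small enough in terms of $d$ and $\eta$.

We may therefore place a noisy copy $Y_p\sim W(\cdot|X_i)$ on each edge $p$ leaving $X_i$. This changes neither the distribution of the original nodes nor the rounds of IBP. Write $p\in i$ for these edges, and define

$$1+\xi_p=\frac{W(Y_p|1)}{W(Y_p|0)} .$$

This ratio lies between two positive constants.

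Let $y$ denote all nodes outside $C$, including the copies, and let $P_0$ be their distribution when all $X_i=0$. Under $P_0$ the $\xi_p$ are independent with mean zero. Summing out the roots gives

$$R(y)=\frac{P(y)}{P_0(y)}=\prod_i(1+h_i),\qquad h_i=\epsilon_i\Big(\prod_{p\in i}(1+\xi_p)-1\Big).$$

The $h_i$ are independent, centered and $O(\epsilon)$. Hence, for a constant $A$,

$$\mathbb E_PR=\mathbb E_{P_0}R^2\le e^{A\sigma^2}. \tag{5}$$

Write $\mu=P_0(\cdot|e)$. It is a product over the polytrees of the split network.

*Proof.* [theorem 5.1]

**Upper bound.** Put $B=\lceil2e^{A\sigma^2}/\delta\rceil$. Draw $y$ from $\mu$. If $R(y)\le B$, accept it with probability $R(y)/B$. Make at most $N=\lceil2B/\delta\rceil$ attempts.

One attempt succeeds with probability $a(e)=P(e,R\le B)/(BP_0(e))$. An accepted sample has distribution $P(\cdot|e,R\le B)$. The expected error is therefore at most

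$$P(R>B)+B\sum_eP_0(e)\,a(e)(1-a(e))^N\le\delta/2+B/N\le\delta .$$

Finally, sample each $X_i$ given its noisy copies.

**Lower bound.** Create a uniform root $z_i$, outside $C$, for each input of $f_m$. For each wire from input $i$ to an output, build the following *link*.

The link has a uniform root $z'$ outside $C$, and $b$ cutset roots with prior ε. Here $b$ is the least odd integer above $D/\epsilon^2$, for a large constant $D$. Each cutset root $X$ has two children $Y,Y'$, each equal to one with probability $1/2+(X-\epsilon)/4$. We observe $z_i\oplus Y$ and $z'\oplus Y'$.

The bits $Y,Y'$ are unbiased and have correlation $\epsilon(1-\epsilon)/4\ge\epsilon/8$. So the distribution of the observations depends only on $z_i\oplus z'$. A circuit of observed nodes computes the majority $\hat s$ of the $b$ XORs of observed pairs. Call the link *faulty* if $\hat s\ne z_i\oplus z'$. By Hoeffding's inequality this has probability at most $\beta=e^{-D/128}$.

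Each output gate is observed, and uses $z'\oplus\hat s$ in place of $z_i$. This network has a positive ε-cutset with $d=3$, $\eta=1/4$ and $\epsilon^2c=O(Dtm)$. The link observations and fault indicators are jointly independent of $z$.

Let $G$ be the event that at most $4\beta tm$ links are faulty, so $P(G)\ge3/4$. On $G$, the string $f_m(z)$ lies within distance $4\beta tm$ of the observed outputs. That ball has size at most $V=2^{H_2(4\beta)tm}$, where $H_2$ is binary entropy.

Let $p_e(v)=P(f_m(z)=v,G|e)$. Let $\tilde p_e$ be the distribution of $f_m(\tilde z)$ for the sampler's output $\tilde z$. Then $\mathbb E\sum_v\min(p_e(v),\tilde p_e(v))\ge3/4-1/4$. By Cauchy–Schwarz,

$$\Pr\big(G,\ f_m(\tilde z)=f_m(z)\big)=\mathbb E\sum_vp_e(v)\tilde p_e(v)\ge\frac1{4V}.$$

Given $f_m(z)$, an inverter simulates the links and their faults. It copies the given output bit at each gate with no faulty link, guesses the other output bits, and runs the sampler. It succeeds with probability at least $2^{-4\beta tm}/(4V)$. Taking $D$ large and then γ small contradicts Hypothesis L. □

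*Proof.* [theorem 5.2]

We may assume that σ is below a small constant, since otherwise the claim is trivial. Note that $\epsilon\le\sigma$ and that at most $dc$ edges leave $C$.

**One round.** Let $\pi_p$ be the probability of value one in the message on edge $p$. Propagation in the polytrees computes the marginals of

$$\nu_\pi\propto\mu\,e^{u_\pi},\qquad u_\pi=\sum_p\ln(1+\pi_p\xi_p).$$

Put $m_p=\int\xi_p\,d\nu_\pi$. The returned ratio $\lambda_p(1)/\lambda_p(0)$ is the mean of $1+\xi_p$ after removing the factor $1+\pi_p\xi_p$ from $\nu_\pi$. It lies between two positive constants, so all π messages lie in $[0,A_1\epsilon]$ for a constant $A_1$.

Since $\xi_p$ takes two values, this ratio is a fixed smooth function of $(m_p,\pi_p)$. It equals $1+m_p$ when $\pi_p=0$. The new message on $p\in i$ has odds $\epsilon_i/(1-\epsilon_i)$ times the product of the other ratios at $X_i$. Hence

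$$\pi'_p=\epsilon_i\prod_{p'\in i,\ p'\ne p}(1+m_{p'})+\epsilon^2\psi_p . \tag{6}$$

Here $\psi_p$ is a function of the at most $2d$ arguments $m_{p'}$ and $\pi_{p'}/\epsilon$. It is bounded and has bounded first derivatives. Define

$$K(y,y')=\sum_i\epsilon_i\sum_{p\in i}\xi_p(y)\prod_{p'\in i,\ p'\ne p}(1+\xi_{p'}(y')).$$

The edges leaving one node enter different polytrees, and $\nu_\pi$ is a product over the polytrees. Thus (6) gives

$$\langle\pi',\xi(y)\rangle=\int K(y,\cdot)\,d\nu_\pi+\epsilon^2\sum_p\psi_p\xi_p(y). \tag{7}$$

The last term has absolute value at most $A_2\sigma^2$, for a constant $A_2$.

**The kernel is usually small.** Draw $e$ from $P_0$, and draw $y,y'$ independently from $\mu$. Let $H=\sum_ih_i$, and let $\pi^0$ be the initial messages. Each of $H(y)$, $K(y',y')$ and $\langle\pi^0,\xi(y)\rangle$ is a sum of $c$ independent centered terms of size $O(\epsilon)$. By Hoeffding's inequality, their $L^j$ norms are $O(\sigma\sqrt j)$.

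For any fixed set of polytrees, the hybrid that equals $y$ there and $y'$ elsewhere has distribution $P_0$. Average $H$ over these hybrids, including each polytree independently with probability $t$. The result is

$$F(t)=\sum_i\epsilon_i\Big(\prod_{p\in i}\big(1+t\xi_p(y)+(1-t)\xi_p(y')\big)-1\Big).$$

By Minkowski's inequality, $\|F(t)\|_j=O(\sigma\sqrt j)$ for $t\in[0,1]$. Since $F$ has degree at most $d$, the derivative $F'(0)$ is a fixed linear combination of $F(0),F(1/d),\dots,F(1)$. Also $F'(0)=K(y,y')-K(y',y')$. Hence $\|K\|_j=O(\sigma\sqrt j)$.

Define

$$\kappa(y)=\|K(y,\cdot)\|_{L^2(\mu)}+|H(y)|+|\langle\pi^0,\xi(y)\rangle|,$$

$$\tau(e)=\sigma+\|K\|_{L^4(\mu\times\mu)}+\|e^{2\kappa}-1\|_{L^2(\mu)} .$$

Jensen's inequality gives $\|\kappa\|_j=O(\sigma\sqrt j)$ for $j\ge2$. Expanding the exponential then gives $\mathbb E_{P_0}\tau^4=O(\sigma^4)$. By (5) and Cauchy–Schwarz, $\mathbb E_P\tau^2=O(\sigma^2)$.

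By Markov's inequality, it now suffices to show that IBP converges with error $O(\tau^2)$ whenever $\tau$ is below a small constant. Fix such evidence.

**An invariant set.** Let $\mathcal D$ consist of the vectors π with entries in $[0,A_1\epsilon]$ such that

$$|\langle\pi,\xi\rangle|\le2\kappa+A_2\sigma^2\quad\text{on the support of }\mu .$$

This set is closed and convex, and contains $\pi^0$. For $\pi\in\mathcal D$ we have $|u_\pi|\le2\kappa+O(\sigma^2)$, so $\int e^{u_\pi}d\mu=1+O(\tau)$. With $\omega=\frac32e^{2\kappa}$, it follows that

$$\frac{d\nu_\pi}{d\mu}\le\omega,\qquad\|\omega\|_{L^2(\mu)}\le2,\qquad\Big\|\frac{d\nu_\pi}{d\mu}-1\Big\|_{L^2(\mu)}=O(\tau). \tag{8}$$

Cauchy–Schwarz bounds the integral in (7) by $2\kappa(y)$ in absolute value. So a round maps $\mathcal D$ into itself.

**Contraction.** For a direction $v$, put

$$a=\|\langle v,\xi\rangle\|_{L^2(\omega\mu)},\qquad b=\|v\|_\infty/\epsilon .$$

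Let $a',b'$ be the same quantities for the derivative of $\pi'$ in direction $v$, at a point of $\mathcal D$.

The derivative of $u_\pi$ is $\dot u=\langle v,\xi\rangle+O(\sigma^2b)$, so $\|\dot u\|_{L^2(\nu_\pi)}\le a+O(\sigma^2b)$. The derivative of $m_p$ is $\mathrm{Cov}_{\nu_\pi}(\xi_p,\dot u)=O(a+\sigma^2b)$. The derivative of the integral in (7) is $\mathrm{Cov}_{\nu_\pi}(K(y,\cdot),\dot u)$. Moreover,

$$\|K\|_{L^2(\omega\mu\times\omega\mu)}\le\|K\|_{L^4(\mu\times\mu)}\|\omega\|_{L^2(\mu)}\le2\tau .$$

Differentiating (7) and (6) therefore gives, for a constant $A_3$,

$$a'\le A_3\tau(a+b),\qquad b'\le A_3(a+\tau b).$$

For small $\tau$, a round contracts the norm $a+b/(4A_3)$ by a factor of at least two on $\mathcal D$. Hence IBP converges to a fixed point $\pi\in\mathcal D$.

**Accuracy.** Let $0\le f\le1$ and $|U|\le2\kappa+O(\sigma^2)$. Then

$$\frac{\int fe^Ud\mu}{\int e^Ud\mu}=\int f\,d\mu+\mathrm{Cov}_\mu(f,U)+O(\tau^2). \tag{9}$$

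Indeed, along the tilts $tU$ with $0\le t\le1$, the second derivative is bounded by the tilted variance of $U$. That variance is $O(\int U^2e^{|U|}d\mu)=O(\tau^2)$, because $\kappa e^\kappa\le e^{2\kappa}-1$.

The true posterior corresponds to $U=\ln R=H+O(\sigma^2)$. By (7) and (8), the fixed point corresponds to

$$U=u_\pi=\bar K+O(\kappa\tau+\sigma^2),\qquad\bar K(y)=\int K(y,\cdot)\,d\mu .$$

Suppose $f$ depends on one polytree. Since $\mu$ is a product and at most one edge from each $X_i$ enters that polytree,

$$\mathrm{Cov}_\mu(f,H)=\sum_i\epsilon_i\sum_{p\in i}\mathrm{Cov}_\mu(f,\xi_p)\prod_{p'\in i,\ p'\ne p}\int(1+\xi_{p'})\,d\mu=\mathrm{Cov}_\mu(f,\bar K).$$

As $\int\kappa\,d\mu=O(\tau)$, equation (9) shows that every belief outside $C$ has error $O(\tau^2)$.

Finally, consider $X_i$. Up to $O(\epsilon^2)$, its belief in value one and its true posterior probability equal $\epsilon_i$ times the mean of $\prod_{p\in i}(1+\xi_p)$, under $\nu_\pi$ and under the true posterior respectively. Both measures are within $O(\tau)$ of $\mu$ in total variation. The error is therefore $O(\epsilon\tau)=O(\tau^2)$. □
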